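# Stabilization Across a Finite-State AWGN Fading Channel: The Cost of Adapting Power to Only the Last $L$ Channel States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square stabilization of a linear plant across an additive white Gaussian noise (AWGN) block-fading channel with feedback. The gain is a finite-state Markov chain known at both ends, and the transmit power may depend on the last $L$ channel states. Su, Gupta and Chesi found the minimum average power for $L=1$ and scalar plants. We determine how it falls as $L$ grows, for controllable plants of any dimension whose modes are all strictly unstable. Under a necessary condition on the zero-gain states, the minimum is
$$P_{\rm wf}+\frac{2\mu v}{pL}+O(L^{-3/2}\log L),$$
provided no channel state lies exactly at the water level. Here $P_{\rm wf}$ and $\mu$ are the water-filling power and level, $p$ is the probability that water-filling transmits, and $v$ is the asymptotic variance of its rate. In the excluded case we bound the coefficient of $1/L$ from both sides. For scalar plants, linear gains scheduled on the last $L$ states have the same minimum, without a feedback link and with plant disturbances.

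## I. Introduction

How much communication an unstable plant needs is a basic question of networked control. It has been studied for AWGN channels [2], [3], for digital links with a random rate [4], and for Gaussian channels with fast fading or packet losses [5], [6].

Here the link is a block-fading AWGN channel whose gain is known at both ends. The closest work is that of Su, Gupta and Chesi [1], who let the power depend on the current channel state. For scalar plants they show that the minimum average power is the value of a geometric program. They treat vector plants under a particular time-division schedule. Their optimum differs from the water-filling allocation that achieves capacity [7]; see [8] for related feedback schemes. Their stabilizability condition has the form of an effective-capacity constraint [9], for which memoryless power adaptation is optimized in [10].

At the other extreme are transmitters that react to the entire past. Buffer-dependent power approaches water-filling as the delay grows [11], and rare increases of power improve anytime reliability [12]. These works suggest that unlimited memory restores water-filling, and we do not count that limit as our contribution. They do not say what can be done with a given number of past channel states, which is a standard notion of memory for jump linear estimators and controllers [13], [14].

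The main contribution of this note is a sharp law for the minimum power $P_L^*$ with a window of $L$ states (Theorem 2). Under the assumptions in the abstract, $L(P_L^*-P_{\rm wf})$ converges to $2\mu v/p$. This constant does not depend on the block length, and it depends on the plant matrix only through the modulus of its determinant. Whenever $v>0$, memory strictly improves on the optimum of [1], and no finite window reaches water-filling. We are not aware of earlier results giving the order or the constant. We also obtain $P_L^*$ exactly for every $L$ when all eigenvalues have the same modulus (Corollary 1), and give a linear implementation for scalar plants (Theorem 3).

**Notation:** The spectral radius is $\rho(\cdot)$, differential entropy is $h(\cdot)$, and mutual information is $I(\cdot\,;\cdot)$. Logarithms are natural, and $x^+=\max(x,0)$. The positive constants $c,C$ may change from line to line. In Sections II and IV, these constants and those in $O(\cdot)$ do not depend on $L$, on time, or on the power policy.

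## II. Problem Formulation

The plant is
$$Z(k+1)=AZ(k)+BU(k),\qquad Z(k)\in\mathbb R^l, \tag{1}$$
where $(A,B)$ is controllable and the eigenvalues of $A$ satisfy $|\lambda_1|\ge\dots\ge|\lambda_l|>1$. Put $H=\log|\det A|$. The initial state has finite second moment and finite differential entropy.

Time is divided into blocks of length $n\ge1$. In block $j$ the channel is
$$Y(k)=g_{\sigma(j)}X(k)+W(k),\qquad jn\le k<(j+1)n,$$
where $W$ is white Gaussian noise with zero mean and variance $N>0$. The process $\sigma=(\sigma(j))_{j\in\mathbb Z}$ is a stationary irreducible Markov chain on $\{1,\dots,m\}$, with transition matrix $Q=[q_{ss'}]$ and stationary law $\pi$. This includes independent and identically distributed (i.i.d.) fading. Not all gains are zero, and $Z(0)$, $W$, $\sigma$ are independent.

Both ends know the channel states up to the current block. The encoder also knows $Z(0),\dots,Z(k)$ and the past channel outputs, and the controller knows $Y(0),\dots,Y(k)$. They may use arbitrary functions of this information.

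The *window* at block $j$ is $w_j=(\sigma(j-L+1),\dots,\sigma(j))$. The windows of positive probability form an irreducible Markov chain, with transition matrix $Q_L$ and stationary law $\pi_L$. We write $g_w$ for the gain of the last entry of $w$. A *policy of memory $L$* is a function $P(w)\ge0$. It imposes the budget
$$\frac1n\sum_{k=jn}^{(j+1)n-1}\mathbb E[X^2(k)\mid\sigma]\le P(w_j). \tag{2}$$

The plant is *stabilizable under $P$* if some encoder and controller satisfy (2) and $\mathbb E|Z(k)|^2\to0$. We seek
$$P_L^*=\inf\{\mathbb E P(w_0):\ \text{(1) is stabilizable under a policy $P$ of memory $L$}\}.$$
This quantity is nonincreasing in $L$, and $L=1$ is the power adaptation of [1]. For now the window restricts only the budget. In Section V it restricts the whole loop.

Let $Q_0$ be the principal submatrix of $Q$ on the zero-gain states, with $\rho(Q_0)=0$ if there are none. We assume
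$$|\lambda_1|^{2n}\rho(Q_0)<1. \tag{3}$$
Remark 1 shows that no amount of power suffices otherwise.

We shall use the following standard consequences of the martingale decomposition of a finite Markov chain.

**Lemma 1.** Let $\varphi$ be a function on $\{1,\dots,m\}$ with $\pi$-mean zero, and let $f$ solve $f-Qf=\varphi$. Define
$$\xi(s,s')=f(s')-(Qf)(s),\qquad v_\varphi=\sum_{s,s'}\pi_sq_{ss'}\xi(s,s')^2 .$$

(a) The sum $\sum_{i=1}^t\varphi(\sigma(i))$ differs by at most $C$ from the martingale $\sum_{i=1}^t\xi(\sigma(i-1),\sigma(i))$. Its variance divided by $t$ tends to $v_\varphi$.

(b) For any interval $I$ of at most $L$ blocks and any $x>0$,
$$\Pr\Big(\Big|\sum_{i\in I}\varphi(\sigma(i))\Big|>x\Big)\le Ce^{-x^2/(CL)}.$$

(c) Let $S_t=\sum_{i=1}^t\varphi(\sigma(j-i))$. If $T\le L$ is a stopping time of the sequence $\sigma(j),\sigma(j-1),\dots$, then
$$\mathbb E[S_T^2\mid\sigma(j)]\le v_\varphi L+C\sqrt L .$$

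*Proof.* By irreducibility, the range of $I-Q$ consists of the functions with $\pi$-mean zero, so $f$ exists. The difference in (a) is $(Qf)(\sigma(0))-(Qf)(\sigma(t))$, and $\sum_{s'}q_{ss'}\xi(s,s')=0$. This gives (a), and Azuma's inequality gives (b).

The reversed chain is also stationary and irreducible. By (a) for that chain, $S_t=M_t+O(1)$, where $M_t$ is a martingale with $M_0=0$. The conditional variance of $M_{t+1}-M_t$ is a function $\omega(\sigma(j-t))$. The $\pi$-mean of $\omega$ is $v_\varphi$, since both equal $\lim \mathbb ES_t^2/t$. Applying (a) to $\omega-v_\varphi$ for the reversed chain gives $\mathbb E[M_L^2\mid\sigma(j)]=v_\varphi L+O(1)$. By optional stopping, this also bounds $\mathbb E[M_T^2\mid\sigma(j)]$. Minkowski's inequality now gives (c). $\square$

## III. Stabilizability Under a Given Policy

Fix $L$ and a policy $P$. Its rate is
$$r(w)=\tfrac12\log\big(1+g_w^2P(w)/N\big),\qquad r_j=r(w_j).$$
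For $\theta>0$ let $D_\theta={\rm diag}(e^{\theta(H-r(w))})$ and $\rho_\theta=\rho(Q_L^TD_\theta)$. Define
$$\Gamma_\theta(J)=\mathbb E\exp\Big(\theta\sum_{j=0}^{J-1}(H-r_j)\Big)=\pi_L^TD_\theta(Q_LD_\theta)^{J-1}\mathbf 1 .$$
The matrix $Q_LD_\theta$ has a positive Perron eigenvector, so
$$c\rho_\theta^J\le\Gamma_\theta(J)\le C\rho_\theta^J. \tag{4}$$
Finally, set
$$\theta_-=\frac{2n}{l},\qquad \theta_+=\frac{2n\log|\lambda_1|}{H}.$$
These coincide when all eigenvalues have the same modulus.

**Theorem 1.** The plant (1) is stabilizable under $P$ if $\rho_{\theta_+}<1$, and only if $\rho_{\theta_-}<1$.

*Proof.* *Sufficiency.* As in [1], [15], we refine an estimate $\hat Z_0(k)$ of $Z(0)$ by the Elias–Schalkwijk–Kailath scheme [16]. The coordinates share the channel adaptively, in the spirit of [6].

Take $A$ in real Jordan form, with coordinate $i$ belonging to an eigenvalue of modulus $|\lambda_i|$. Let $\alpha_i=\log|\lambda_i|/H$, so that $\sum_i\alpha_i=1$. The estimate starts at $\mathbb EZ(0)$, and its error is $\epsilon=\hat Z_0-Z(0)$. Both ends keep counters $R_1,\dots,R_l$, initially zero.

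At each time in block $j$, they select the first index $i$ that minimizes $R_i/\alpha_i$. With $e_i={\rm Var}(Z^i(0))e^{-2R_i}$, the encoder sends $X(k)=\sqrt{P(w_j)/e_i}\,\epsilon_i$. The decoder subtracts
$$\frac{g_{w_j}\sqrt{P(w_j)e_i}}{g_{w_j}^2P(w_j)+N}\,Y(k)$$
from coordinate $i$ of its estimate, and $R_i$ increases by $r_j$. This step multiplies $\mathbb E[\epsilon_i^2\mid\sigma]$ by $e^{-2r_j}$. By induction $\mathbb E[\epsilon_i^2\mid\sigma]=e_i$ at all times, so (2) holds.

Only the smallest ratio $R_i/\alpha_i$ is ever increased. Hence any two ratios differ by at most $\max_w r(w)/\alpha_l$. The total $\sum_iR_i$ is a convex combination of the ratios, so during block $J$ we have $R_i\ge\alpha_in\sum_{j=0}^{J-1}r_j-C$. For $k$ in that block, Jensen's inequality gives
$$|\lambda_i|^{2k}\,\mathbb E\epsilon_i^2(k)\le C\,\Gamma_{2n\alpha_i}(J)\le C\,\Gamma_{\theta_+}(J)^{\alpha_i/\alpha_1}.$$
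By (4) this decays exponentially. Jordan blocks contribute only polynomial factors, so $\mathbb E|A^k\epsilon(k)|^2$ also decays exponentially.

Choose $F$ with $A+BF$ Schur stable, and apply
$$U(k)=F\Big(A^k\hat Z_0(k)+\sum_{t=0}^{k-1}A^{k-1-t}BU(t)\Big).$$
Then $Z(k+1)=(A+BF)Z(k)+BFA^k\epsilon(k)$, and so $\mathbb E|Z(k)|^2\to0$.

*Necessity.* We use the entropy argument of [1], [3], [5]. Fix the whole path $\sigma$ and let $k=Jn$. Each $X(t)$ is a function of $Z(0)$ and the past outputs $Y_0^{t-1}$. By the Gaussian entropy bound, concavity of the logarithm and (2),
$$I(Z(0);Y_0^{k-1})=\sum_{t=0}^{k-1}\big[h(Y(t)\mid Y_0^{t-1})-h(W(t))\big]\le n\sum_{j=0}^{J-1}r_j .$$
Since $Z(k)-A^kZ(0)$ is a function of $Y_0^{k-1}$,
$$h(Z(k)\mid Y_0^{k-1})\ge h(Z(0))+n\sum_{j=0}^{J-1}(H-r_j).$$
The maximum entropy theorem gives $\mathbb E[|Z(k)|^2\mid\sigma]\ge c\exp\big(\tfrac2l h(Z(k)\mid Y_0^{k-1})\big)$. Averaging over $\sigma$ yields $\mathbb E|Z(Jn)|^2\ge c\,\Gamma_{\theta_-}(J)$. Stabilization therefore forces $\rho_{\theta_-}<1$, by (4). $\square$

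**Corollary 1.** Let $G_L(\theta)$ be the infimum of
$$\sum_{w:\,g_w\ne0}\pi_L(w)\frac{N}{g_w^2}(x_w-1)$$
over $V_w>0$ and $x_w\ge1$, with $x_w=1$ when $g_w=0$, subject to
$$e^{\theta H}x_w^{-\theta/2}\sum_{w'}Q_L(w',w)V_{w'}<V_w\quad\text{for all }w. \tag{5}$$
Then $G_L(\theta_-)\le P_L^*\le G_L(\theta_+)$. Equality holds if $|\lambda_1|=\dots=|\lambda_l|$.

*Proof.* Put $x_w=e^{2r(w)}$. A nonnegative matrix $T$ has $\rho(T)<1$ exactly when $TV<V$ for some positive vector $V$. Apply this to $D_\theta Q_L^T$ and use Theorem 1. $\square$

Up to an additive constant in the objective, this is a geometric program. For $l=L=1$ and nonzero gains it is the program of [1, Theorem 3].

**Remark 1.** Condition (3) is necessary. The first $J$ blocks all have zero gain with probability at least $c\rho(Q_0)^{J-1}$. On this event the controls are independent of $Z(0)$, whose covariance is positive definite. The conditional mean of $|Z(Jn)|^2$ is then at least $c|\lambda_1|^{2Jn}$.

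## IV. Minimum Average Transmit Power

Let $\nu_s=N/g_s^2$, with $\nu_s=\infty$ if $g_s=0$. The *water level* $\mu$ is the unique number for which the rates
$$r_s^{\rm wf}=\tfrac12\big(\log(\mu/\nu_s)\big)^+\quad\text{satisfy}\quad\sum_s\pi_sr_s^{\rm wf}=H .$$
The water-filling power is $P_{\rm wf}=\sum_s\pi_s(\mu-\nu_s)^+$. Call a state $s$, or a block in that state, *active* if $\nu_s<\mu$. Put
$$p=\sum_{s:\,\nu_s<\mu}\pi_s,\qquad \bar p=\sum_{s:\,\nu_s\le\mu}\pi_s .$$
From now on $f$, $\xi$, $S_t$ and $v=v_b$ are those of Lemma 1 for the function $b(s)=r_s^{\rm wf}-H$. For i.i.d. fading, $v=\sum_s\pi_sb(s)^2$.

**Theorem 2.** Under the assumptions of Section II, including (3), for all sufficiently large $L$,
$$\frac{2\mu v}{\bar pL}-\frac{C}{L^{3/2}}\ \le\ P_L^*-P_{\rm wf}\ \le\ \frac{2\mu v}{pL}+\frac{C\log L}{L^{3/2}}. \tag{6}$$
In particular, if no $\nu_s$ equals $\mu$, then
$$P_L^*=P_{\rm wf}+\frac{2\mu v}{pL}+O(L^{-3/2}\log L).$$

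For a given channel, the last hypothesis fails for at most $m-1$ values of $|\det A|$.

### A. Upper bound

Under water-filling, block $i$ delivers a surplus rate $b(\sigma(i))$, which may be negative. We cancel each surplus in equal instalments over the next $K\approx pL$ active blocks. This resembles the moving-average schedulers used for bursty traffic [17]. When the window is atypical we switch to a high constant rate, a use of rare power increases as in [11], [12].

*Step 1: the policy.* Set
$$\Delta=\sqrt L\log L,\qquad K=\lfloor p(L-1)-2\Delta\rfloor,\qquad\eta=L^{-2}.$$
Call an interval $I$ of at most $L/2$ blocks *bad* if $|\sum_{i\in I}b(\sigma(i))|>\Delta$, or if its number of active blocks differs from $p|I|$ by more than $\Delta$. Block $j$ is *exceptional* if $I_j=\{j-L+1,\dots,j-1\}$ contains a bad interval, and *regular* otherwise. Three facts follow.

1. Whether $j$ is exceptional is decided by the states in $I_j$. By Lemma 1(b), its probability is at most $CL^2e^{-(\log L)^2/C}=O(L^{-3})$.
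2. Every subinterval of $I_j$ splits into at most two intervals of length at most $L/2$. So if $j$ is regular, the sum of $b$ over any subinterval is at most $2\Delta$ in modulus, and $I_j$ contains at least $K$ active blocks.
3. A bad interval $I$ lies in $I_j$ for $L-|I|$ consecutive values of $j$. So every maximal run of exceptional blocks has length at least $L/2$.

Let $t_1(j)>t_2(j)>\cdots$ be the active blocks before $j$. For regular $j$ and $1\le a\le K$, define
$$\Sigma_a(j)=\sum_{i=t_a(j)}^{j-1}\big(b(\sigma(i))-\eta\big),$$
$$\beta_j=\frac1K\sum_{a=1}^K\Sigma_a(j),\qquad u_j=-\frac{\Sigma_K(j)}{K}\,\mathbf 1\{j\text{ active}\}.$$
For exceptional $j$ put $\beta_j=u_j=0$. By fact 2, these are functions of $w_j$, and
$$|\beta_j|\le3\Delta,\qquad|u_j|\le C\Delta/L. \tag{7}$$

In a regular block we use the rate $r_j=r_{\sigma(j)}^{\rm wf}+u_j$. For large $L$ it is positive in active blocks and zero in the others. The power needed is
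$$P(w_j)=(\mu-\nu_{\sigma(j)})^++\mu(e^{2u_j}-1). \tag{8}$$

In an exceptional block we use a rate $\bar r$ if the gain is nonzero, and send nothing otherwise. To choose $\bar r$, let $\theta=\theta_+$. Put $d_s=e^{\theta(H-\bar r)}$ if $g_s\neq0$, and $d_s=e^{\theta H}=|\lambda_1|^{2n}$ if $g_s=0$. As $\bar r\to\infty$, the number $\gamma=\rho(Q\,{\rm diag}(d_s))$ tends to the left side of (3). Fix $\bar r$, independently of $L$, so that $\gamma<1$. There is then a positive vector $\zeta$ with
$$\sum_{s'}q_{ss'}d_{s'}\zeta_{s'}=\gamma\zeta_s. \tag{9}$$

*Step 2: a telescoping identity.* If $j$ and $j+1$ are both regular, then
$$r_j-H-\eta=b(\sigma(j))-\eta+u_j=\beta_{j+1}-\beta_j. \tag{10}$$
To see this, write $x=b(\sigma(j))-\eta$. If $j$ is not active, then $\Sigma_a(j+1)=\Sigma_a(j)+x$ for every $a$. If $j$ is active, then $\Sigma_1(j+1)=x$, and $\Sigma_{a+1}(j+1)=\Sigma_a(j)+x$ for $a<K$. Averaging over $a$ gives (10) in both cases.

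*Step 3: stability.* Define
$$\Pi_J=\prod_{\substack{0\le j<J\\ j\text{ exceptional}}}\frac{d_{\sigma(j)}\zeta_{\sigma(j)}}{\gamma\,\zeta_{\sigma(j-1)}} .$$
By fact 1 and (9), this is a martingale of mean one.

Split $\{0,\dots,J-1\}$ into maximal regular and exceptional runs, and let $J_e$ be the number of exceptional blocks. By fact 3 there are at most $2J_e/L+2$ exceptional runs. The number of regular runs is at most one more.

Consider a regular run of length $t$. Apply (10) to all its blocks but the last, and use $r_j\ge0$ for the last. By (7), for large $L$ the sum of $H-r_j$ over the run is at most $-\eta t+7\Delta$.

On an exceptional run of length $t$, the ratios of $\zeta$ telescope. Hence the product of $e^{\theta(H-r_j)}=d_{\sigma(j)}$ over the run is at most $C\gamma^t$ times the corresponding factors of $\Pi_J$.

Multiplying over all runs gives
$$\exp\Big(\theta\sum_{j=0}^{J-1}(H-r_j)\Big)\le\Pi_J\,e^{-\theta\eta(J-J_e)}\,\gamma^{J_e}\,e^{C\Delta(1+J_e/L)} .$$
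For large $L$ we have $\gamma e^{C\Delta/L}\le e^{-\theta\eta}$, because $\gamma<1$ is fixed and $\Delta/L\to0$. Taking expectations yields $\Gamma_\theta(J)\le e^{C\Delta}e^{-\theta\eta J}$. Thus $\rho_{\theta_+}<1$, and the plant is stabilizable by Theorem 1.

*Step 4: average power.* The variable $b(\sigma(j))-\eta+u_j-(\beta_{j+1}-\beta_j)$ is $O(\Delta)$. By (10) it vanishes outside an event of probability $O(L^{-3})$. Since $b$ has mean zero and $\beta_j$ is stationary,
$$\mathbb Eu_j=\eta+O(\Delta L^{-3})=O(L^{-2}).$$

Next, $T=\min\{j-t_K(j),L-1\}$ is a stopping time of the reversed sequence. For regular $j$ we have $\Sigma_K(j)=S_T-\eta T$. Lemma 1(c) and $K=pL-O(\Delta)$ give
$$\mathbb Eu_j^2\le\frac{p\,(vL+C\sqrt L)}{K^2}\le\frac{v}{pL}+\frac{C\log L}{L^{3/2}} .$$

The power in exceptional blocks is bounded independently of $L$. Using (7), (8) and $e^{2u}-1\le2u+2u^2e^{2|u|}$, we conclude that
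$$\mathbb EP(w_j)-P_{\rm wf}\le2\mu\,\mathbb Eu_j+2\mu\Big(1+\frac{C\Delta}{L}\Big)\mathbb Eu_j^2+O(L^{-3}).$$
This is the upper bound in (6). $\square$

### B. Lower bound

A stabilizing policy must deliver a mean rate of nearly $H$ even under a slightly worse fading law. We choose that law so close to the true one that $L$ observations can barely tell them apart.

Let $P$ be any policy of memory $L$ under which (1) is stabilizable. Put $u=r_0-r^{\rm wf}_{\sigma(0)}$.

*Step 1: a perturbed chain.* Set
$$\tau=\frac{2}{\bar pL},\qquad\tilde q_{ss'}=q_{ss'}\big(1-\tau\xi(s,s')\big).$$
For large $L$, the matrix $\tilde Q=[\tilde q_{ss'}]$ is stochastic and has the same support as $Q$. Its stationary law solves a nonsingular linear system that depends smoothly on $\tau$, so $\tilde\pi=\pi+O(\tau)$. Write $\tilde{\mathbb E}$ for expectation under this stationary chain.

Since $\tilde\pi^Tf=\tilde\pi^T\tilde Qf$ and $\sum_{s'}q_{ss'}\xi(s,s')=0$,
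$$\tilde{\mathbb E}\,b(\sigma(0))=\tilde\pi^T(\tilde Q-Q)f=-\tau\sum_{s,s'}\tilde\pi_sq_{ss'}\xi(s,s')^2=-\tau v+O(\tau^2). \tag{11}$$
By $\log(1+x)\le x$, the relative entropy per transition satisfies
$$\sum_{s,s'}\tilde\pi_s\tilde q_{ss'}\log\frac{\tilde q_{ss'}}{q_{ss'}}\le\tau^2\sum_{s,s'}\tilde\pi_sq_{ss'}\xi(s,s')^2\le C\tau^2 .$$

Change measure on $\sigma(1-L),\dots,\sigma(J-1)$ and apply Jensen's inequality. This gives
$$\log\Gamma_{\theta_-}(J)\ge\theta_-J\,(H-\tilde{\mathbb E}r_0)-C-C(J+L)\tau^2 .$$
By Theorem 1 and (4), the left side is bounded above in $J$. Dividing by $J$ and letting $J\to\infty$ gives $\tilde{\mathbb E}r_0\ge H-C\tau^2$. Together with (11), this yields
$$\mathbb E[\Lambda u]=\tilde{\mathbb E}u\ge\tau v-C\tau^2, \tag{12}$$
where $\Lambda$ is the likelihood ratio of the window $w_0$:
$$\Lambda=\frac{\tilde\pi_{\sigma(1-L)}}{\pi_{\sigma(1-L)}}\prod_{i=2-L}^{0}\big(1-\tau\xi(\sigma(i-1),\sigma(i))\big).$$

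*Step 2: the size of the likelihood ratio.* Let $y=\log\Lambda$. By Lemma 1(a), uniformly over windows,
$$y=-\tau S_{L-1}+O(1/L),$$
where $S_{L-1}$ is taken at $j=0$. In particular $|y|\le C$. Parts (c) and (b) of Lemma 1 give
$$\mathbb E[y^2\mid\sigma(0)]\le\tau^2vL+CL^{-3/2},\qquad\mathbb E|y|^3\le CL^{-3/2}. \tag{13}$$

*Step 3: a pointwise inequality.* Let $\psi(x)=x\log x-x+1$, which is nonnegative. Choose $\delta>0$ such that $\nu_s>\mu$ implies $\nu_s\ge\mu e^\delta$. With $s=\sigma(0)$, we claim that
$$P(w_0)-(\mu-\nu_s)^+-2\mu\Lambda u\ \ge\ -\mu\,\psi(\Lambda)\,\mathbf 1\{\nu_s\le\mu\ \text{ or }\ y\ge\delta\}. \tag{14}$$

- If $\nu_s\le\mu$, the left side equals $\mu(e^{2u}-1-2\Lambda u)$. Its minimum over real $u$ is $-\mu\psi(\Lambda)$.
- If $\mu<\nu_s<\infty$, then $u\ge0$ and $P(w_0)=\nu_s(e^{2u}-1)\ge\mu(e^{2u}-1)$. So the left side is again at least $-\mu\psi(\Lambda)$. If also $y<\delta$, then $P(w_0)\ge2\nu_su\ge2\mu\Lambda u$, and the left side is nonnegative.
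- If $\nu_s=\infty$, then $u=0$ and the left side is nonnegative.

This proves (14).

*Step 4: averaging.* Since $y$ is bounded, $\psi(e^y)=y^2/2+O(|y|^3)$. Also $y^2\le|y|^3/\delta$ when $y\ge\delta$. Take expectations in (14) and use (12) and (13):
$$\mathbb EP(w_0)-P_{\rm wf}\ \ge\ 2\mu\tau v-\tfrac12\mu\bar p\,\tau^2vL-CL^{-3/2}=\frac{2\mu v}{\bar pL}-CL^{-3/2}.$$
No constant depends on the policy, so this is the lower bound in (6). $\square$

### C. Consequences

**Corollary 2.** Assume (3). If $v=0$, then $P_L^*=P_{\rm wf}$ for every $L$. If $v>0$, then $P_L^*>P_{\rm wf}$ for every $L$, and $P_L^*<P_1^*$ for all large $L$. For i.i.d. fading, $v>0$ exactly when the $|g_s|$ are not all equal.

*Proof.* The sequence $P_L^*$ is nonincreasing and tends to $P_{\rm wf}$. If $v>0$, the lower bound in (6) is eventually positive, which gives both claims.

If $v=0$, the partial sums of $b$ are uniformly bounded by Lemma 1(a). For any $\eta>0$, the memoryless rates $(1+\eta)r_s^{\rm wf}$ then satisfy $\sum_{j=0}^{J-1}(H-r_j)\le C(1+\eta)-\eta HJ$. They stabilize the plant by Theorem 1, and we let $\eta\to0$.

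For i.i.d. fading, $v=0$ means $r_s^{\rm wf}=H>0$ for all $s$, that is, all $|g_s|$ are equal. $\square$

**Remark 2.** Channel prediction does not lower the bound. Suppose both ends know the whole path $\sigma$, and $w_j$ is replaced by $L$ consecutive states at a fixed offset that include $\sigma(j)$. The necessity proof of Theorem 1 already conditions on $\sigma$. Given $\sigma(0)$, the sums of $b$ over the past and future parts of the window are independent and have bounded means. Applying Lemma 1(c) in each direction of time gives (13) again, so the lower bound in (6) is unchanged.

**Example 1.** Take the scalar example of [1], with $\lambda=1.5$, $N=1$, $n=20$ and equally likely i.i.d. gains $g_1=1$, $g_2=0.5$. Solving the memoryless program by a Lagrange multiplier gives
$$P_1^*=2.25\Big(\frac{1+4^{20/21}}{2}\Big)^{21/20}-2.5\approx3.07 .$$
Here $\mu=4.5$, $P_{\rm wf}=2$, $p=1$ and $v=(\log2)^2/4$. Theorem 2 gives $P_L^*\approx2+1.08/L$ for large $L$.

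One past state already helps. Assign the powers $1.25,\ 3.5,\ 0.5,\ 5$ to the windows $(1,1),(2,1),(1,2),(2,2)$. Then $e^{2(r_j-H)}$ equals $1,\ 2,\ \tfrac12,\ 1$ respectively, so the partial sums of $H-r_j$ are bounded. Any increase of all four powers stabilizes the plant. Hence $P_2^*\le2.5625$.

## V. Scalar Systems with Linear Gains

The scheme in Theorem 1 uses a feedback link, and its counters depend on the entire past. For scalar plants both can be removed. Consider
$$Z(k+1)=\lambda Z(k)+U(k)+W_d(k),\qquad|\lambda|>1,$$
where $W_d$ is i.i.d. with zero mean and variance $N_d>0$, and is independent of $Z(0)$, $W$ and $\sigma$. A *linear loop of memory $L$* has the form
$$X(k)=a_i(w_j)Z(k),\qquad U(k)=-c_i(w_j)Y(k),\qquad k=jn+i,\quad 0\le i<n .$$
Call it *stable* if $\sup_k\mathbb EZ^2(k)<\infty$. Its power is $\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\mathbb EX^2(k)$. The budget (2) is not imposed.

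**Theorem 3.** For every $L$, the infimum of the power over stable linear loops of memory $L$ equals $P_L^*$. In particular, it satisfies (6) under (3).

*Proof.* Let $z_{j,i}(w)=\mathbb E[Z^2(jn+i)\mid w_j=w]$ for $0\le i\le n$. Independence of the noises and the Markov property give
$$z_{j,i+1}(w)=\big(\lambda-c_i(w)g_wa_i(w)\big)^2z_{j,i}(w)+c_i(w)^2N+N_d, \tag{15}$$
$$\pi_L(w)z_{j+1,0}(w)=\sum_{w'}\pi_L(w')Q_L(w',w)z_{j,n}(w'). \tag{16}$$
We also use the elementary identity
$$\min_{x\in\mathbb R}\ \big[(\lambda-xga)^2z+x^2N\big]=\frac{\lambda^2zN}{N+g^2a^2z}. \tag{17}$$

*Sufficiency.* Let $P$ be a policy with $\rho_{2n}<1$. Consider the equations
$$z_{i+1}(w)=\lambda^2e^{-2r(w)}z_i(w)+N_d,$$
together with (16) without the index $j$. In terms of $V_w=\pi_L(w)z_n(w)$, they say that $V-D_{2n}Q_L^TV$ equals a given positive vector. Since $\rho_{2n}<1$, they have a positive solution.

Set $a_i(w)=\sqrt{P(w)/z_i(w)}$, and let $c_i(w)$ attain the minimum in (17). Then $z$ is a fixed point of (15)–(16). From block to block this recursion is affine, with a nonnegative matrix and a strictly positive constant term. A positive fixed point forces that matrix to have spectral radius less than one. Thus $z_{j,i}\to z_i$, and the loop is stable with power $\mathbb EP(w_0)$.

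*Necessity.* Take a stable loop. Along a subsequence, the Cesàro averages in $j$ of $z_{j,i}(w)$ converge to numbers $z_i(w)\ge N_d$. These satisfy (15)–(16) without the index $j$. Define
$$P(w)=\frac1n\sum_{i=0}^{n-1}a_i(w)^2z_i(w).$$
Its mean is at most the power of the loop. By (17), $N_d>0$ and the arithmetic–geometric mean inequality,
$$z_n(w)>\lambda^{2n}z_0(w)\prod_{i=0}^{n-1}\frac{N}{N+g_w^2a_i(w)^2z_i(w)}\ge\lambda^{2n}e^{-2nr(w)}z_0(w).$$
Hence $V_w=\pi_L(w)z_n(w)$ and $x_w=e^{2r(w)}$ satisfy (5) with $\theta=2n$. Corollary 1 gives $\mathbb EP(w_0)\ge P_L^*$. $\square$

## VI. Conclusion

The geometric program of [1] gives the first term of a sequence of minimum powers that, under (3), decreases to the water-filling power. When no channel state lies at the water level, the excess with a window of $L$ states is $2\mu v/(pL)$ to leading order, in any plant dimension. For scalar plants the same law holds for linear gain-scheduled loops. We have not determined the exact coefficient when a state lies at the water level; Theorem 2 places it between $2\mu v/\bar p$ and $2\mu v/p$.
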